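# Can a Search Escape a Black Hole? Event-Horizon Attacks on Graph Indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Black-Hole Attack poisons a vector database with vectors that lie nearer to queries than the benign ones. We ask what such vectors do to the graph index that stores them, and show that they can take over the results without being near neighbors at all. We call this the **Event-Horizon Attack**.

For Vamana (DiskANN) with degree bound $R$, just $R+1$ vectors make every result of every query malicious. This holds on any corpus that does not contain its own centroid, provided the dimension is at least $R$, the pruning parameter exceeds 1 and the construction beam exceeds $R$. For HNSW, assume that the corpus is i.i.d., that vectors rarely lie nearer to each other than to the centroid, and that the malicious rows are inserted first. A small poisoning rate then captures almost every query and isolates almost every benign vector. On suitably large uniform spherical corpora under Euclidean distance, this happens at a rate at which no attack succeeds against exact search. Finally, for corpora of low doubling dimension, we give a slower construction whose loss under poisoning is proportional to the number of injected vectors.

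All results concern the published algorithms, run sequentially in exact arithmetic. We report no experiments.

## 1 Introduction

Li et al. [1] observe that the region around the centroid of an embedding corpus is nearly empty, and that a vector placed there is unusually near to most queries. One centroid loses this advantage as the corpus grows. They therefore poison thousands of cluster centroids, at a cost of 1% of the corpus.

Their analysis concerns distances alone, and they attribute the attack to the embeddings rather than to the index. A graph index, however, is built from those same distances. It discards an edge when another vector offers a shorter route, and it finds candidate edges by searching itself. This raises a question: *What does a black hole do to the index that stores it?*

We show that it can create a set of vectors that searches enter and do not leave. Queries that fall in return malicious results, however many benign vectors are nearer. Insertions that fall in never find their true neighbors, so deleting the malicious vectors does not restore the index.

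**Example.** A published dataset has a billion 768-dimensional vectors, none equal to their mean. An attacker adds 65 rows, in any positions, and a user builds a Vamana index with $R=64$, $\alpha=1.2$ and beam width 100. Every query now returns only the attacker's rows, even with an unbounded query beam.

Our contributions are as follows.

1. **Fixed entry.** Under the Vamana conditions in the abstract, $R+1$ vectors capture all queries. If the entry vector is known, $R$ insertions cut a running index off from every benign vector except that entry (Theorem 1).
2. **Random entries and HNSW.** Under a hubness assumption on i.i.d. data, and with the malicious rows inserted first, neither a secret random entry nor HNSW's secret random levels prevent the attack (Theorems 2 and 3).
3. **Separation from exact search.** On suitably large uniform spherical corpora, one budget captures HNSW while no attack with that budget succeeds against exact search (Theorem 4).
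4. **Defense.** If the degree bound is large enough for the clean corpus, evicting overflowing lists bounds the damage of every injection attack. The bound is nearly tight on a family of instances (Theorem 5 and Proposition 6).

## 2 Background and Existing Threats

A graph index gives each stored vector $v\in\mathbb R^d$ a list $N(v)$ of out-neighbors. Both indexes we study use two routines, with ties broken by a fixed rule.

- **Search** for $q$ with width $L$ starts with its entry vectors marked *seen*. The *beam* consists of the $L$ seen vectors nearest to $q$. While the beam has an unexpanded vector, the nearest one is *expanded*, which marks its out-neighbors seen. A query returns the best $K\le L$ vectors of the final beam.
- **Prune** at $v$ scans a set of candidates other than $v$ by increasing distance from $v$. It keeps $u$ unless the list is full or some kept $y$ *dominates* $u$, meaning $\alpha\|y-u\|\le\|v-u\|$.

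**Vamana [2, 3]** has lists of length at most $R$ and a fixed entry $s$. To *link* $v$, it searches for $v$ with width $L_c$ and prunes the expanded vectors together with the old $N(v)$. It then adds $v$ to the list of each kept vector and prunes any list that overflows. A batch build makes one or more passes, each linking every vector. Its entry is the stored vector nearest to the mean (see [5, Lemma 3.7]). A streaming insertion links one new vector.

**HNSW [4]** has a parameter $M\ge2$. Each vector receives the level $\lfloor-\log_M\xi\rfloor$, with independent $\xi$ uniform on $(0,1)$, and belongs to all layers up to that level. A search descends from the top layer and starts each layer from the previous beam.

A query uses width 1 above layer 0 and width $L$ in layer 0. An insertion uses width 1 above its level and width $L_c$ from there down. In each of these lower layers it prunes the final beam to at most $M$ neighbors, with $\alpha=1$, and adds the reverse edges. Lists longer than $M$, or $2M$ in layer 0, are pruned to that bound. This is Algorithm 4 of [4] with both optional flags off.

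Earlier threats fall into three groups.

**R1: Adversarial hubs.** These attacks craft vectors that outrank benign vectors for many queries [1, 6, 7]. Chen et al. [8] also arrange topic-level poisons so that HNSW reaches them more often, and evaluate this empirically. Our vectors need not outrank the true neighbors.

**R2: Hard instances.** The closest theoretical work is by Indyk and Xu [5]. They design whole datasets on which graph search fails for a chosen query, and one of these confines the beam to a dense cluster containing the entry. For fast-built Vamana and for HNSW, their evidence is experimental. Diwan et al. [9] use a central point to force a large degree in navigable graphs. Our attacker controls neither the corpus nor the queries.

**R3: Degenerate graphs.** It is practitioners' folklore that many duplicates can disconnect a graph index, and insertion order is known to affect recall [10]. Filling neighbor lists with colluding nodes is the idea behind eclipse attacks on overlay networks [11]. We use these mechanisms. We know of no earlier proof that they let a small injection capture a vector index.

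## 3 Threat Model and Overview

**Attacker's Goal.** The attacker adds $m$ vectors to a corpus $X$ of $n$ vectors and wants all $K$ results to be malicious. In the terms of [1], the goal is MO@$K=100\%$.

**Attacker's Capabilities.** The attacker knows the index parameters, but sees no queries and none of the index's random choices. We use two of the attack paths in [1].

1. *Poisoned pre-embedded dataset.* The attacker adds rows before indexing. Theorem 1(a) allows any row order. Theorems 2–4 need the malicious rows to be inserted first, in the given order.
2. *Export and injection.* The attacker learns the entry vector of a running index and inserts new vectors. This is Theorem 1(b).

**Attack Overview.** The attacker places a small configuration, the *trap*, where searches will meet it. The index then builds every edge of the attack by its own rules.

## 4 The Event-Horizon Attack

### 4.1 The Black-Hole Region and the Index

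The empty region around the centroid matters to an index in two ways. First, a vector placed there becomes Vamana's entry. Second, if $x$ and $u$ are both nearer to the centroid than to each other, then for $\alpha=1$ a vector at the centroid dominates $u$ in the list of $x$. The property that makes the centroid a hub therefore also erases edges.

### 4.2 Constructing the Malicious Vectors

Both traps have a location $c$ and a scale $\varepsilon>0$.

The **simplex** consists of the $R+1$ vertices of a regular simplex with center $c$ and edge length $\varepsilon$. It needs $d\ge R$. Its vertices fill one another's lists.

The **chain** consists of $z_i=c+(i\varepsilon/m)\,v$ for $i=1,\dots,m$, where $v$ is a unit vector. HNSW assigns levels at random, so many vectors are needed to reach a high layer. Placing them on a line ensures that only two per layer can point to benign vectors.

## 5 Theoretical Analysis of the Event-Horizon Attack

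Call a set *closed* if no edge leaves it.

### 5.1 A Fixed Entry

**Theorem 1.** Consider Vamana with $d\ge R$ and $L_c\ge R+1$. Let $\alpha>1$ in the last pass and in all streaming insertions.

(a) Let $\bar x$ be the mean of $X$ and let $\rho=\min_{x\in X}\|x-\bar x\|$. Add a simplex with $\delta:=\|c-\bar x\|<\rho$ and $\varepsilon\le(\rho-\delta)/3$. After a batch build, from any initial graph of out-degree at most $R$ and in any order, every query returns only simplex vertices, for every $L$.

(b) Take any index with entry $s$. Insert $R$ vectors that form, with $s$, a regular simplex of edge length $\varepsilon$. As long as all other stored vectors are farther than $2\varepsilon$ from $s$, every query returns only $s$ and injected vectors. No vector inserted later ever receives an in-edge.

*Proof.* Let $T$ be the simplex. We use the following lemma.

**Lemma 1.** Let $\alpha>1$ and $L_c\ge R+1$, and let every other stored vector be farther than $\varepsilon$ from every vertex of $T$. Then no edge inside $T$ is deleted. If linking $v\in T$ sees another $u\in T$, both edges between them exist afterwards.

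To prove the lemma, consider any pruning at $v\in T$. The candidates in $T$ are scanned first, and there are at most $R$ of them. None dominates another, since $\alpha\varepsilon>\varepsilon$, so all are kept. Every pruning includes the old list, which gives the first claim.

The stored vertices of $T$ are the nearest vectors to $v$, and there are at most $L_c$ of them. So $u$ never leaves the beam, and it is expanded and kept. The reverse edge is kept by the previous paragraph. This proves the lemma.

*Step 1 (the entry lies in $T$).* In (a), the poisoned mean lies on the segment from $\bar x$ to $c$, at some distance $t\le\delta$ from $\bar x$. Benign vectors are at distance at least $\rho-t$ from it. Vertices of $T$ are within $\delta-t+\varepsilon<\rho-t$. Hence $s\in T$. Benign vectors are at distance at least $\rho-\delta-\varepsilon\ge2\varepsilon$ from $T$, so Lemma 1 applies. In (b), both facts follow directly from the hypotheses.

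*Step 2 ($T$ closes).* Each $v\in T\setminus\{s\}$ is linked in the last pass or on insertion. Its search sees $s$, so $v$ and $s$ become joined in both directions. The search also expands $s$, so it sees every vertex linked before $v$ in that phase. All pairs in $T$ are therefore joined. These edges fill every list in $T$ and are never deleted, so $T$ stays closed.

*Step 3 (no search leaves).* Every later search starts in $T$ and sees only $T$. A later insertion can link only to $T$, and its reverse edges are discarded. No subsequent search sees it, so it gains no in-edge. ∎

**Interpretation.** Part (a) needs only a rough centroid. Let $\sigma^2$ be the mean of $\|x-\bar x\|^2$ over $X$. By Markov's inequality, the average $c$ of $k$ uniformly sampled corpus vectors satisfies $\delta<\rho$ with probability at least $1-\sigma^2/(k\rho^2)$. The wider the empty region, the fewer vectors must leak.

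The size $R+1$ is optimal when every list is pruned from all stored vectors, these are distinct, and $\alpha>1$. Let $S$ be a nonempty closed proper subset, and take a nearest pair $v\in S$, $x\notin S$. No member of $S$ dominates $x$ at $v$, so $N(v)$ must be full. Thus $|S|\ge R+1$.

### 5.2 Secret Random Entries

An obvious repair is to draw the entry at random. To defeat it, we use hubness.

**Definition.** Let the corpus be i.i.d. from $\mu$, and let the query be drawn independently from $\nu$. Call $x$ and $u$ *close* if
$$\|x-u\|\le\alpha\max\{\|x-c\|,\|u-c\|\}.$$
The *escape probability* is
$$p=\sup_{u\in\operatorname{supp}\mu}\ \max_{\lambda\in\{\mu,\nu\}}\lambda\{x: x\text{ is close to }u\}.$$

We assume $p<1$, which forces $c\notin\operatorname{supp}\mu$. A union bound over the corpus, as in [1, Theorem 5.3], would need $np\ll1$. Our bounds allow $np\gg1$.

For example, take the Gaussian model of [1] with mean $c$, conditioned on the shell $E=\{0.9\le\|x-c\|^2/\operatorname{tr}\Sigma\le1.1\}$, and let $\nu=\mu$ and $\alpha=1$. Closeness implies $\langle x-c,u-c\rangle\ge0.45\operatorname{tr}\Sigma$. The Gaussian tail bound gives $p\le e^{-r(\Sigma)/11}/\Pr(E)$, where $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|_{\mathrm{op}}$.

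Fix a sample, meaning the corpus and the query. Call $\varepsilon$ *small* for this sample if the following hold.

- **(G1)** Every corpus vector is farther than $\alpha\varepsilon$ from the trap.
- **(G2)** If sample vectors $x,u$ are not close, then $\|x-z\|<\|x-u\|$ and $\alpha\|z-u\|\le\|x-u\|$ for every trap vector $z$.
- **(G3)** For the chain, and all sample vectors $x,u$, the distance $\|x-z_i\|$ is strictly monotone in $i$, and the sign of $\|u-z_i\|-\|x-z_i\|$ does not depend on $i$.

Almost every sample has a positive threshold below which $\varepsilon$ is small. For (G3), note that $\|x-c-tv\|^2$ is a nonconstant quadratic in $t$, and the difference of two such functions is affine. So $\varepsilon$ is small with probability $1-o(1)$. In this section, $o(1)$ tends to 0 with $\varepsilon$ while all else is fixed.

Call a benign vector *isolated* if it has no edge to or from another benign vector. For HNSW, this refers to layer 0.

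**Theorem 2.** Build Vamana by streaming insertion, with $\alpha>1$, $d\ge R$ and $K\le R+1\le\min\{L,L_c\}$. Let each search start from one fresh, uniformly random stored vector. Insert the simplex first. For any integer $1\le J\le R$, put
$$\eta=Jp+n\,(J!)^2p^J .$$
Then all $K$ results are malicious with probability at least $1-\eta-o(1)$. The expected fraction of isolated benign vectors is also at least $1-\eta-o(1)$.

*Proof.* *Step 1 (groups stay small).* Partition the benign vectors into groups as they arrive. A new vector joins the group of its entry if that entry is benign and the new vector is close to a member of that group. Otherwise it starts a new group.

Let $a_j(t)$ be the expected number of groups of size at least $j$ after $t$ benign insertions. A group of size $j$ contains the next entry with probability $j/(t+R+1)$, and then grows with probability at most $jp$. Hence
$$a_{j+1}(t+1)-a_{j+1}(t)\le\frac{j^2p\,a_j(t)}{t+R+1}.$$
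Since $a_1(t)\le t$, induction gives $a_{j+1}(t)\le(j!)^2p^jt$. Except with probability $n(J!)^2p^J+o(1)$, all groups have size at most $J$ and $\varepsilon$ is small. Assume this in Step 2.

*Step 2 (edges stay within groups).* Each simplex vertex sees all earlier ones, because they already form a complete graph. By Lemma 1, $T$ becomes closed and stays closed.

We show by induction that every benign vector has a path to $T$, and that its list holds only members of its own group and at most one vertex of $T$. Such a list has at most $J\le R$ entries, so it never overflows.

A search for a new vector $x$ sees only $T$ and the entry's group, if the entry has one. That group fits in the beam, so the search sees a vertex of $T$. If $x$ is close to no group member, (G2) shows that the nearest expanded vector lies in $T$ and dominates every member. Otherwise $x$ joins the group.

In either case, a kept vertex of $T$ dominates the rest of $T$ by (G1). Also, $x$ links to at least one earlier vector and so has a path to $T$. This completes the induction.

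*Step 3 (counting).* If the query is close to no member of its entry's group, its search expands a vertex of $T$ and sees all of $T$. By (G2), the best $K$ results lie in $T$. For a group of size at most $J$, this condition fails with probability at most $Jp$.

Vectors in singleton groups are isolated. The expected number of vectors in groups of sizes $2$ to $J$ is at most $Ja_2(n)\le Jpn$. ∎

**Interpretation.** For $p\le10^{-3}$, $R\ge10$ and $n\le10^{12}$, the choice $J=10$ gives $\eta<1.01\%$. The budget is still $R+1$ vectors.

### 5.3 HNSW

**Theorem 3.** Build HNSW with $K\le L\le m$, inserting the chain first and in order. Put $B=Mn/m$ and, with $p$ defined for $\alpha=1$,
$$\eta=p\,\bigl(B^2+B+2M(\log_M m+4)\bigr).$$
Then all $K$ results are malicious with probability at least $1-\eta-o(1)$. The expected fraction of benign vectors that are not isolated is at most
$$(M+1)\Bigl(\eta+\frac{M+L_c}{m}\Bigr)+o(1).$$

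*Proof.* Let $h$ be the highest level of a chain vector, and let $U$ be the set of benign vectors of level at least $h$. In each layer $\ell\le h$, call the first and last chain vectors of that layer its *ends*. Steps 1–3 assume that $\varepsilon$ is small.

*Step 1 (only the ends point outward).* We claim that in each layer $\ell\le h$, consecutive chain vectors are joined in both directions, and only the ends have benign out-neighbors.

While the claim holds, a final beam that contains a chain vector also contains the end nearest to the vector searched for. Indeed, the best chain vector in the beam has been expanded. If it were not that end, monotonicity would give it a better neighbor on the chain.

When $z_i$ is inserted, it therefore finds the current last chain vector in each nonempty layer that it joins. That vector dominates all earlier ones. Thus $z_i$ extends the path, and no list has more than two entries.

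Now insert a benign $x$. If its beam contains chain vectors, the first one scanned is an end $e$. There are three cases.

- If $e$ is kept, it dominates the rest of the chain by (G1).
- If a kept benign vector dominates $e$, it dominates the whole chain by (G3).
- If the list is already full, nothing more is kept.

So the only chain vector that $x$ can link to is an end. When the list of an end overflows, its neighbor on the chain, if any, is scanned first and survives. The claim follows.

*Step 2 (layer $h$ leads into the chain).* Suppose that no two vectors of $U$ are close. We claim that in layer $h$ each of them has exactly one out-neighbor, which is an end.

When $x\in U$ is inserted, the first vector it expands in layer $h$ lies on the chain or, by induction, points to it. By (G2), every chain vector is nearer to $x$ than every other vector of $U$. So an end is kept first, and by (G1) and (G2) it dominates all other candidates. No other benign list in this layer changes.

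*Step 3 (searches stay on the chain).* Keep the assumption of Step 2. Call a stored benign vector *exposed* if it lies in $U$ or is an out-neighbor of an end in some layer. Let $q$ be close to no exposed vector.

Consider a search for $q$ of width $w$ in a layer with at least $w$ chain vectors. Suppose it starts from chain vectors or, in layer $h$, from one vector of $U$. In the latter case its first expansion reveals only an end.

From then on, while only chain vectors are expanded, every benign vector seen is exposed and so ranks below the whole chain. If the beam contains a benign vector, then fewer than $w$ chain vectors have been seen, and all of them are in the beam. The path is connected and has at least $w$ vertices, so one of them is unexpanded. The search therefore continues with a chain vector. Hence no further benign vector is expanded, and the final beam lies on the chain.

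Layers above $h$ contain only vectors of $U$. Applying the argument to layers $h,h-1,\dots,0$ shows that the query returns only chain vectors.

*Step 4 (probabilities).* Let $\xi_*$ be the least of the chain's $m$ uniform variables. Then $M^{-h}\le M\xi_*$ and $h\le-\log_M\xi_*$. The standard moments
$$\mathbb E\,\xi_*=\frac1{m+1},\qquad \mathbb E\,\xi_*^2=\frac2{(m+1)(m+2)},\qquad \mathbb E[-\ln\xi_*]=\sum_{i=1}^m\frac1i$$
give
$$\mathbb E|U|\le B,\qquad \mathbb E\binom{|U|}2\le B^2,\qquad \mathbb E\,h\le\log_Mm+2 .$$

Levels are independent of positions, so the assumption of Step 2 fails with probability at most $pB^2$. At most $|U|+2Mh+4M$ vectors are exposed, and they are determined independently of the query. The query is therefore close to one of them with probability at most $p\,(B+2M(\log_Mm+4))$. This proves the first claim.

*Step 5 (isolation).* Call the insertion of a benign $x$ *ordinary* if three conditions hold:

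- its level is below $h$;
- its highest layer contains at least $L_c$ chain vectors;
- it is close to no vector exposed at that time.

Under the assumptions of Steps 1 and 2, Step 3 applies to an ordinary insertion, which then creates no edge between benign vectors.

The first condition fails with probability $\mathbb EM^{-h}\le M/m$. The second fails with probability at most $L_c/(m+1)$, by exchangeability of the $m+1$ levels. The third and the standing assumptions together fail with probability at most $\eta+o(1)$, as in Step 4. Any other insertion creates layer-0 edges among at most $M+1$ benign vectors. Summing over insertions proves the second claim. ∎

**Interpretation.** In exact search, the centroid competes with all $n$ vectors. In HNSW it competes with about $M/\beta$ vectors at the top, where $\beta=m/n$, and with $O(M)$ more in each lower layer. The attack succeeds when $\beta\gg M\sqrt p$ and $Mp\log m\ll1$. Widening the query beam, up to $m$, does not change the bound.

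**Cosine distance.** For unit vectors, Euclidean and cosine distance give the same ranking, but the trap must lie on the unit sphere. If $d\ge R+1$, place the simplex on the sphere, symmetrically about a unit vector $c$. Theorems 1(b) and 2 are unchanged.

In Theorem 1(a), take $c=\bar x/\|\bar x\|$, assuming that it is defined and is not in $X$. The poisoned mean is a positive multiple of $c$, so Step 1 holds for small $\varepsilon$.

In Theorem 3, put the chain on the arc $c\cos t+v\sin t$, for a random unit vector $v\perp c$. Inner products along the arc are analytic in $t$, and almost surely nonconstant for each sample vector. So (G3) again holds for small $\varepsilon$.

## 6 Evaluation Against Exact Search

The next theorem shows that the index can be the sole source of the vulnerability.

**Theorem 4.** Fix $K$, $M$, $L_c$ and $L\ge K$. Let the corpus and the query be independent and uniform on the unit sphere of $\mathbb R^d$, under Euclidean distance, and allow injected vectors anywhere in $\mathbb R^d$. Let $d\to\infty$ with
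$$2^d\le n\le\exp(e^{d/10}),\qquad m=\lceil e^{-d/20}n\rceil .$$

(a) In HNSW, a sufficiently short chain at the origin, inserted first, supplies all $K$ results with probability tending to 1.

(b) For any $m$ injected vectors, even if chosen after seeing the corpus, the exact top $K$ contains none of them with probability tending to 1.

*Proof.* (a) Here $x$ and $u$ are close exactly when $\langle x,u\rangle\ge1/2$. A cap $\{\langle x,u\rangle\ge t\}$ has mass at most $e^{-dt^2/2}$ [13, Lemma 2.2]. So $p\le e^{-d/8}$, and Theorem 3 gives $\eta=O(e^{-d/40})$.

(b) Put $\kappa=1/\int_0^\pi\sin^{d-2}\theta\,d\theta\ge1/2$. A ball of radius $r<1$ centered on the sphere has mass
$$V(r)=\kappa\int_0^r t^{d-2}(1-t^2/4)^{(d-3)/2}\,dt .$$
A ball of radius $r$ with any center meets the sphere inside a cap of angular radius $\arcsin r$. Its mass is thus at most $\kappa\int_0^r t^{d-2}(1-t^2)^{-1/2}dt$. For $r\le0.55$, comparing integrands bounds this by $2e^{d/25}V(r)$.

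Choose $r$ with $V(r)=d/n$. Since $V(0.55)\ge0.528^d/(2d)$, we have $r\le0.55$ for large $d$.

An injected vector enters the top $K$ only if it lies within $r$ of the query, or if fewer than $K$ benign vectors do. The first event has probability at most $2e^{d/25}md/n\to0$. The second has probability $\Pr(\mathrm{Bin}(n,d/n)<K)\to0$. ∎

## 7 Defenses Against Event-Horizon Attacks

**Detection and Deletion.** The detector of [1] counts how often probes retrieve each vector. If its probes use exact search, a trap that they never retrieve has count zero. Deletion is not enough either. In Theorems 1(b), 2 and 3, the missing benign edges were never built, so the affected vectors must be linked again.

**Eviction-Based Defense.** The simplex works because an overflowing list is silently cut. We instead treat overflow as evidence against the list's members. The idea of removing a whole packing that can hold few good points is due to Gottlieb and Krauthgamer [12]. The search guarantee below is the argument of Indyk and Xu [5].

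Start with the set $Y$ of all stored vectors. For each $v\in Y$, prune all of $Y\setminus\{v\}$ with no length bound. If some list has more than $R$ entries, remove its first $R+1$ entries from $Y$ and repeat. Otherwise output the lists. This takes polynomial, but at least quadratic, time.

Let $D$ be the greatest length of a list obtained by pruning a subset of the benign corpus at any point of $\mathbb R^d$, with no length bound.

**Theorem 5.** Let $\alpha>1$ and $R\ge D$. For any $m$ injected vectors, at most $mD/(R+1-D)$ benign vectors are removed. For every query $q$, entry and beam width, the best result $w$ satisfies
$$\|q-w\|\le\frac{\alpha+1}{\alpha-1}\,\min_{x\in Y}\|q-x\| .$$

*Proof.* No entry of a list dominates a later entry. Its benign entries would therefore all survive if pruned alone, so there are at most $D$ of them. Each round thus removes at most $D$ benign vectors and at least $R+1-D$ injected ones. This gives the first claim.

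No out-neighbor of $w$ is nearer to $q$ than $w$ is. Let $x\in Y$. The bound is immediate if $x=w$ or $x\in N(w)$. Otherwise some $y\in N(w)$ dominates $x$, and
$$\|q-w\|\le\|q-y\|\le\|q-x\|+\frac{\|q-w\|+\|q-x\|}{\alpha}.$$
Rearranging gives the second claim. ∎

If $X$ has doubling dimension $k$ and aspect ratio $\Delta$, then $D\le O(\alpha)^k\cdot O(\log(2\alpha\Delta))$, as in [5, Lemma 3.3]. Entries at distance in $[r,2r)$ from the pruning point are more than $r/\alpha$ apart, which bounds their number. At most one entry is nearer than half the minimum distance of $X$, and at most one is farther than $\alpha\operatorname{diam}X$.

Some loss proportional to $m$ is unavoidable.

**Proposition 6.** Consider any index whose search learns about the query only through at most $Q$ distances to stored vectors, and returns one of those vectors. Let $d\ge2Q+1$ and $m=g(2Q-1)$ for an integer $g\le n$. For fixed $\alpha$, there is a corpus with $D=O(\log n)$, and there are $m$ injected vectors, such that in expectation at least $m/(4Q)$ benign vectors are not returned when used as queries.

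*Proof.* Let $e_0,\dots,e_{2Q}$ be orthonormal. Store $ie_0+e_j/10$ for $1\le i\le g$ and $1\le j\le2Q$. Also store $ie_0$ for $g<i\le n$.

Fix $i\le g$ and query $ie_0+e_j/10$ with $j$ uniform. Until the search evaluates a vector with that same $j$, its answers do not depend on $j$. Each evaluation tries at most one value, so the search succeeds with probability at most $1/2$.

For each $i\le g$, declare benign one vector whose success probability is at most $1/2$, and declare the other $2Q-1$ injected. The expected loss is at least $g/2\ge m/(4Q)$. The benign corpus lies within $1/10$ of a unit-spaced progression, so it has bounded doubling dimension and aspect ratio $O(n)$. ∎

On this instance, greedy search in our defense reaches any retained vector with $O(R\log n)$ evaluations, since each step shrinks the distance by a factor $\alpha$. For $R\ge2D$ and $Q=\Theta(R\log n)$, the bound of Theorem 5 is therefore within a factor $O(\log^2n)$ of the best possible.

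## 8 Conclusion

A black hole can capture a graph index without being anyone's near neighbor. For Vamana with a centroid-based entry, $R+1$ vectors suffice under the conditions of Theorem 1. With random entries or HNSW, hubness and control of the first rows suffice.

Three questions remain open. We do not know whether the HNSW attack survives a random shuffle of the rows, or whether its rate $M\sqrt p$ can be lowered to about $Mp$. We also lack a defense with near-linear construction time for corpora of high intrinsic dimension. Separately, real implementations use finite precision and often modify pruning or insertion order, so their exposure needs to be measured.
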